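\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\title{Kernels in the quotient lemma\\ for Hausdorff moment sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\HH{\mathcal H}
\newcommand\CC{\mathbb C}
\newcommand\E{\mathsf E}
\newcommand\la{\lambda}
\newcommand\de{\delta}
\newcommand\ep\varepsilon
\newcommand\be\beta
\newcommand\al\alpha
\newcommand\ga\gamma
\newcommand\one{\mathbf 1}
\newcommand\MTP{\mathrm{MTP}_2}
\renewcommand\Im{\operatorname{Im}}

\begin{document}
\maketitle

\begin{abstract}
Pinelis's proof of the absolute monotonicity of Tops{\o}e's entropy ratio
rests on a lemma about the kernel $K(s,t)=1/(1-st)$: the quotient
$\int fK\,d\la\big/\int K\,d\la$ generates a Hausdorff moment sequence
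whenever $f\ge0$ is nondecreasing. We determine which kernels can replace
this one, with $\la$ ranging over the multivariate totally positive
($\MTP$) measures on $[0,1]^d$. A positive kernel, continuous in $t$, can
do so if and only if it passes a test on four points. Among the kernels
$k(st_1,\dots,st_d)$ with $k$ analytic at the origin and $k(0)=1$, those
that pass are exactly the products, possibly continuous, of powers of
$1/(1-ust_i)$, $0<u\le1$, with nonnegative exponents of total mass at
most~$1$. For $k$ in the same analytic class, with a separate variable for
each coordinate, all the quotients have nonnegative Taylor coefficients if
and only if $1-1/k$ does. No such $k$ depending on two or more variables
has both properties.
\end{abstract}

Let $\HH$ be the set of generating functions of Hausdorff moment sequences,
that is, of the functions
\begin{equation}\label{eq:H}
S(s)=\int_{[0,1]}\frac{\eta(du)}{1-su},\qquad s\in[0,1),
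\end{equation}
with $\eta$ a finite nonnegative Borel measure.

Fix an integer $d\ge1$. We order $\mathbb R^d$ coordinatewise and write
$x\wedge y$ and $x\vee y$ for the coordinatewise minimum and maximum. A
function $w\ge0$ is \emph{log-supermodular} if
$w(x)w(y)\le w(x\wedge y)w(x\vee y)$ for all $x,y$. A Borel probability
measure $\la$ on $[0,1]^d$ is called $\MTP$ if the function
\begin{equation*}
(j_1,\dots,j_d)\mapsto\la(I_{j_1}\times\dots\times I_{j_d})
\end{equation*}
is log-supermodular for every partition of $[0,1]$ into intervals
$I_1<\dots<I_N$. For $d=1$ this is no restriction. For any $d$, the class
contains every probability measure with a log-supermodular density with
respect to a product measure \cite{karlinRinott}. In particular, it contains
the product probability measures and the finitely supported ones with
log-supermodular weights.

Call a pair $(\la,f)$ \emph{admissible} if $\la$ is $\MTP$ and
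$f\colon[0,1]^d\to[0,\infty)$ is Borel, nondecreasing, and
$\la$-integrable. By a \emph{kernel} we mean a function
$K\colon[0,1)\times[0,1]^d\to(0,\infty)$ that is continuous in its second
argument. Let $K_t(s):=K(s,t)$ and
\begin{equation}\label{eq:Q}
Q(s):=\frac{\int f(t)K_t(s)\,\la(dt)}{\int K_t(s)\,\la(dt)}.
\end{equation}
We say that $K$ has the \emph{moment property} if $Q\in\HH$ for every
admissible pair.

\begin{theorem}\label{thm:four}
A kernel $K$ has the moment property if and only if
\begin{equation}\label{eq:test}
A_{x,y,b}:=\frac{K_x+bK_{x\vee y}}{K_{x\wedge y}+bK_y}\in\HH
\end{equation}
for all $x,y\in[0,1]^d$ and all real $b>0$.
\end{theorem}

For kernels that depend only on $st$ and are analytic at the origin,
condition \eqref{eq:test} can be solved. Let $\mathcal K$ be the set of
continuous functions $k\colon[0,1)^d\to(0,\infty)$ that satisfy $k(0)=1$
and are given near $0$ by a convergent power series.

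\begin{theorem}\label{thm:moment}
Let $k\in\mathcal K$. The kernel $K(s,t)=k(st)$ has the moment property if
and only if
\begin{equation}\label{eq:list}
k(z)=\prod_{i=1}^d\exp\int_{(0,1]}\ln\frac1{1-uz_i}\,\mu_i(du),
\qquad z\in[0,1)^d,
\end{equation}
for some nonnegative Borel measures $\mu_1,\dots,\mu_d$ such that
$\sum_{i=1}^d\mu_i((0,1])\le1$.
\end{theorem}

One may instead ask only for nonnegative coefficients, now with one variable
for each coordinate. For $k\in\mathcal K$ and $z\in[0,1)^d$, let
\begin{equation}\label{eq:P}
P(z):=\frac{\int f(t)\,k(z_1t_1,\dots,z_dt_d)\,\la(dt)}
{\int k(z_1t_1,\dots,z_dt_d)\,\la(dt)},
\end{equation}
so that $P(s,\dots,s)=Q(s)$ for the kernel $k(st)$.

\begin{theorem}\label{thm:coeff}
Let $k\in\mathcal K$. The Taylor coefficients of $P$ at $0$ are nonnegative
for every admissible pair if and only if those of $1-1/k$ are nonnegative.
If this is so and $k(st)$ also has the moment property, then $k$ depends on
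at most one of its variables.
\end{theorem}

Thus the two natural extensions of $1/(1-z)$ to $d\ge2$ variables behave
differently. The function $\prod_i(1-z_i)^{-1/d}$ satisfies the condition of
Theorem~\ref{thm:moment} but not that of Theorem~\ref{thm:coeff}. For
$(1-\frac1d\sum_iz_i)^{-1}$ it is the other way around.

In 2009, Ruscheweyh, Salinas, and Sugawa \cite[Theorem~1.10]{rss} showed that
$Q\in\HH$ for $d=1$, $K(s,t)=1/(1-st)$, and absolutely continuous $\la$. In
2026, Pinelis \cite[Lemma~1]{pinelis} allowed arbitrary measures on $[0,1]$,
as well as a limiting case in which $f$ may be infinite. From this lemma he
derived the moment representation of Tops{\o}e's ratio \cite{topsoe}, first
found by van de Graaf \cite{deGraaf}. For $d=1$, the functions $zk(z)$ with
$k$ as in \eqref{eq:list} are the universally starlike functions of
\cite{rss}; Theorem~\ref{thm:moment} shows that the quotient lemma
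characterizes them.

The sign question in Theorem~\ref{thm:coeff} goes back to Kaluza
\cite{kaluza}. For $d=1$ and $k$ with log-convex coefficients, the
nonnegativity follows from a theorem of Jurkat \cite{jurkat}. Mao and Tian
\cite{maoTian} have a criterion for Laplace transforms, also under log
convexity. In several variables, Richter and Sautel \cite{richterSautel}
proved that $1-1/V$ has nonnegative coefficients when
$V(z)=\int(1-\sum_iz_it_i)^{-1}\la(dt)$ and $\la$ is a product probability
measure. After rescaling, this follows from Theorem~\ref{thm:coeff} with
$f(t)=t_i$. We do not classify, for $d\ge2$, the kernels for which just the
one-variable functions $Q$ have nonnegative coefficients; that class contains
both of the classes above.

\section{The four-point criterion}

Let $\CC_+$ be the open upper half-plane. We use the following standard facts;
see \cite[Theorem~1]{liuPego} for the first and
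\cite[Theorems~6.10 and~7.3]{ssv}, in the variable $1-s$, for the second.
\begin{itemize}
\item[(H1)] A function belongs to $\HH$ if and only if it has an analytic
extension to $\CC\setminus[1,\infty)$ that is nonnegative on $(-\infty,1)$
and has nonnegative imaginary part on $\CC_+$.
\item[(H2)] A positive function $S$ with $S(0)=1$ belongs to $\HH$ if and only
if
\begin{equation}\label{eq:exp}
\ln S(s)=\int_0^1\frac{s\,\xi(u)}{1-su}\,du
\end{equation}
for some Borel function $\xi$ with values in $[0,1]$.
\item[(H3)] The class $\HH$ is closed under finite pointwise limits on
$[0,1)$. Hausdorff moment sequences are preserved by finite termwise limits
and by the deletion of initial terms.
\end{itemize}
The statements about limits in (H3) follow from weak compactness. A bounded
function $\xi$ in \eqref{eq:exp} is determined almost everywhere by $S$,
because its moments are. We identify members of $\HH$ with their extensions.
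By \eqref{eq:H}, a nonzero $S\in\HH$ is positive on $(-\infty,1)$, and its
values on $\CC_+$ are nonzero, with arguments in $[0,\pi)$.

We also need the four functions theorem of Ahlswede and Daykin \cite{ad}. It
states that, if nonnegative functions $\phi_1,\dots,\phi_4$ on a finite
distributive lattice satisfy
$\phi_1(x)\phi_2(y)\le\phi_3(x\wedge y)\phi_4(x\vee y)$ for all $x,y$, then
\begin{equation}\label{eq:AD}
\sum\phi_1\sum\phi_2\le\sum\phi_3\sum\phi_4.
\end{equation}

Call an admissible pair \emph{discrete} if, for some $N$, the measure $\la$
is given by log-supermodular weights $w$ on the grid
$L_N:=\{1/N,2/N,\dots,1\}^d$ and $f>0$ on $L_N$.

\begin{lemma}\label{lem:discrete}
If $Q\in\HH$ for all discrete pairs, then $Q\in\HH$ for all admissible pairs.
The same is true of the nonnegativity of the Taylor coefficients of $P$.
\end{lemma}

\begin{proof}
Both conclusions survive weak convergence of the two measures $\la$ and
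$f\,d\la$. For $Q$, this follows from (H3) and the continuity of $K$ in $t$.
For $P$, each coefficient is a polynomial in finitely many moments of the two
measures.

Suppose first that $f$ is continuous. Let $\la_N$ be the image of $\la$ under
the map that sends $t$ to the least point of $L_N$ that is $\ge t$. The pairs
$(\la_N,f+1/N)$ are discrete and converge to $(\la,f)$ in the above sense.

It remains to approximate a general $f$ in $L^1(\la)$ by continuous
nonnegative nondecreasing functions. Since $f$ is the limit of
$\frac1n\sum_{j=1}^{n^2}1_{\{f\ge j/n\}}$, we may take $f$ to be the indicator
of a nonempty Borel set $B$. For a nonempty compact set $C\subseteq B$, the
functions
\begin{equation*}
t\mapsto\max\Big(0,\,1-n\min_{c\in C}\sum_{i=1}^d\max(c_i-t_i,0)\Big)
\end{equation*}
are continuous and nondecreasing. As $n\to\infty$, they decrease to the
indicator of a set lying between $C$ and $B$. Inner regularity of $\la$
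finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Suppose that $K$ has the moment property. If $x\le y$, then $A_{x,y,b}=1$.
Otherwise, for $a>0$, let $\la$ be proportional to
\begin{equation*}
\de_{x\wedge y}+b\de_y+a\de_x+ab\de_{x\vee y},
\end{equation*}
where $\de_t$ is the unit mass at $t$, and let
$f:=a^{-1}1_{\{t\ge x\}}$. The only points of the support that can be
incomparable are $x$ and $y$, and then the log-supermodular inequality for
them is an equality. So the pair is admissible, and
$Q=A_{x,y,b}/(1+aA_{x,y,b})\in\HH$. Letting $a\downarrow0$ gives
\eqref{eq:test}.

Conversely, assume \eqref{eq:test}. For comparable points it reads
\begin{equation}\label{eq:two}
K_x/K_y\in\HH\quad\text{whenever }y\le x.
\end{equation}
Dividing every $K_t$ by $K_0$ changes neither $Q$ nor $A_{x,y,b}$, so we may
assume that $K_t\in\HH$ for all $t$. By Lemma~\ref{lem:discrete}, it is enough
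to treat a discrete pair. Then $Q=U/V$, where
\begin{equation*}
U:=\sum_{t\in L_N}w(t)f(t)K_t\quad\text{and}\quad V:=\sum_{t\in L_N}w(t)K_t
\end{equation*}
are nonzero members of $\HH$. Hence $Q$ is analytic on
$\CC\setminus[1,\infty)$ and positive on $(-\infty,1)$. By (H1), it remains to
fix $s\in\CC_+$ and show that $\Im Q(s)\ge0$.

Let $\theta(t):=\arg K_t(s)$ and $\ga:=\arg V(s)$, both in $[0,\pi)$. If
$y\le x$, then $\theta(x)-\theta(y)$ lies in $(-\pi,\pi)$ and, by
\eqref{eq:two}, has a nonnegative sine. So $\theta$ is nondecreasing. The
function
\begin{equation*}
g(t):=\Im\big(e^{-i\ga}K_t(s)\big)
\end{equation*}
has the sign of $\theta(t)-\ga$, and
\begin{equation}\label{eq:ImQ}
\sum wg=0,\qquad |V(s)|\,\Im Q(s)=\sum wfg.
\end{equation}
Let $g_\pm:=\max(\pm g,0)$. We claim that, for all $x,y\in L_N$,
\begin{equation}\label{eq:holley}
g_-(x)\,g_+(y)\le g_-(x\wedge y)\,g_+(x\vee y).
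\end{equation}
Only the case $g(x)<0<g(y)$ needs an argument. In that case
$g(x\wedge y)<0<g(x\vee y)$, since $\theta$ is nondecreasing. If
\eqref{eq:holley} failed, we could choose $b$ with
\begin{equation*}
0<\frac{-g(x\wedge y)}{g(y)}<b<\frac{-g(x)}{g(x\vee y)},
\end{equation*}
and then
\begin{equation*}
g(x)+bg(x\vee y)<0<g(x\wedge y)+bg(y).
\end{equation*}
The numerator of $A_{x,y,b}(s)$ would thus have its argument in $[0,\ga)$,
and the denominator in $(\ga,\pi)$. This would give $\Im A_{x,y,b}(s)<0$,
contrary to \eqref{eq:test}. The claim follows.

Since $w$ is log-supermodular and $0\le f(x)\le f(x\vee y)$, inequality
\eqref{eq:holley} lets us apply \eqref{eq:AD} to
\begin{equation*}
(\phi_1,\phi_2,\phi_3,\phi_4)=(wfg_-,\ wg_+,\ wg_-,\ wfg_+).
\end{equation*}
With $m:=\sum wg_+=\sum wg_-$, we get $m\sum wfg\ge0$. If $m=0$, then $wg$
vanishes identically. In either case $\sum wfg\ge0$, and so $\Im Q(s)\ge0$ by
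\eqref{eq:ImQ}.
\end{proof}

\paragraph{Remark.}
Inequality \eqref{eq:holley} yields the hypothesis of Holley's comparison
theorem \cite{holley} for the weights $wg_-$ and $wg_+$. Related arguments
for integrating real single-crossing functions against log-supermodular
densities were given by Athey \cite{athey} and by Quah and Strulovici
\cite{quahStrulovici}.

\section{Kernels with the moment property}

In this section we prove Theorem~\ref{thm:moment}. Throughout,
$k\in\mathcal K$ and $K_t(s)=k(st)$. We write $e_1,\dots,e_d$ for the standard
basis vectors and $\one$ for their sum.

\paragraph{Sufficiency.}
Let $k$ be as in \eqref{eq:list}. By Tonelli's theorem, $K_t$ has the
representation \eqref{eq:exp} with the function
\begin{equation*}
\xi_t(u):=\sum_{i=1}^d\mu_i(\{v\in(0,1]\colon vt_i>u\}).
\end{equation*}
For $y\le x$ we have $0\le\xi_x-\xi_y\le1$, so (H2) gives \eqref{eq:two}. The
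product form of $k$ implies $K_xK_y=K_{x\wedge y}K_{x\vee y}$ for all $x,y$.
Therefore $A_{x,y,b}=K_x/K_{x\wedge y}\in\HH$, and Theorem~\ref{thm:four}
applies.

\paragraph{Necessity: restriction to a ray.}
From now on, assume the moment property, and hence \eqref{eq:test} and
\eqref{eq:two}. Fix $y\in[0,1]^d$. Since $K_0=1$, we have $K_y\in\HH$. Let
$\xi$ correspond to $K_y$ as in (H2), and put $\xi:=0$ on $[1,\infty)$. For
$c\in(0,1)$, a change of variables gives
\begin{equation*}
\ln\frac{K_y(s)}{K_{cy}(s)}=\int_0^1\frac{s\,(\xi(u)-\xi(u/c))}{1-su}\,du.
\end{equation*}
By \eqref{eq:two}, (H2), and uniqueness, $\xi(u)\ge\xi(u/c)$ for almost all
$u>0$. So the averages $\ep^{-1}\int_0^\ep\xi(ue^v)\,dv$ are nonincreasing in
$u$. They converge to $\xi$ almost everywhere as $\ep\downarrow0$, so we may
take $\xi$ nonincreasing and right-continuous. Then $\xi(u)=\mu_y((u,1])$ for
a measure $\mu_y$ on $(0,1]$, and
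\begin{equation}\label{eq:ray}
\ln K_y(s)=\int_{(0,1]}\ln\frac1{1-us}\,\mu_y(du),\qquad\mu_y((0,1])\le1.
\end{equation}
By analytic continuation, this holds for all $s<1$. In particular, either
$K_y=1$ identically, or $K_y(s)\to0$ as $s\to-\infty$.

\paragraph{Necessity: separation of the variables.}
Fix $i$ and a point $y\in[0,1]^d$ with $y_i=0$, and let $W:=K_y$. We show that
\begin{equation}\label{eq:split}
K_{re_i+y}=K_{re_i}W\quad\text{for all }r\in[0,1].
\end{equation}

Suppose first that $W=1$. The function $K_{re_i+y}/K_{re_i}\in\HH$ equals $1$
at $0$, and its derivative there is $\nabla k(0)\cdot y=W'(0)=0$. Its measure
in \eqref{eq:H} is therefore $\de_0$, which gives \eqref{eq:split}.

Suppose now that $W(-\infty)=0$. For small $r$ and $s$, write
\begin{equation*}
k(re_i)=\sum_{n\ge0}k_nr^n\quad\text{and}\quad
\frac{k(re_i+sy)}{k(re_i)\,k(sy)}=1+\sum_{j\ge1}r^jJ_j(s).
\end{equation*}
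The functions $J_j$ are analytic near $0$, and $J_j(0)=0$. Assume that they
do not all vanish identically, and let $m$ be the least index with
$J_m\not\equiv0$. For $\ep\in(0,1]$, $b>0$, and small $s$, we have
\begin{equation*}
A_{\ep e_i,y,b}(s)
=k(\ep se_i)\Big(1+p_b(s)\sum_{j\ge m}\ep^js^jJ_j(s)\Big),
\qquad p_b:=\frac{bW}{1+bW}.
\end{equation*}
By \eqref{eq:test}, the coefficients of $s^m,s^{m+1},\dots$ in this series form
a Hausdorff moment sequence. Divide them by $\ep^m$ and let $\ep\downarrow0$.
The limits are the coefficients of $s^0,s^1,\dots$ in $k_m+p_bJ_m$. By (H3),
this function agrees near $0$ with some $S_b\in\HH$.

As $b\to\infty$, we have $p_b\to1$ coefficientwise. So $k_m+J_m$ also agrees
near $0$ with some $S_\infty\in\HH$. By analytic continuation,
\begin{equation*}
S_1=k_m+\frac W{1+W}\,(S_\infty-k_m)\quad\text{on }(-\infty,1).
\end{equation*}
Every member of $\HH$ is bounded and nondecreasing on $(-\infty,0]$. Since
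$W(-\infty)=0$ and $J_m(0)=0$, it follows that $S_1(-\infty)=k_m=S_1(0)$.
Hence $S_1$ is constant and $J_m\equiv0$, a contradiction.

Thus all the $J_j$ vanish. The two sides of \eqref{eq:split} then agree for
small $s$, and hence on $[0,1)$, where they are analytic.

\paragraph{Necessity: the total mass.}
Repeated use of \eqref{eq:split} gives $K_t=\prod_iK_{t_ie_i}$ for all $t$.
Together with \eqref{eq:ray}, this is \eqref{eq:list} with $\mu_i:=\mu_{e_i}$.
By uniqueness in \eqref{eq:exp}, we have $\sum_i\mu_i=\mu_{\one}$, and this
measure has mass at most $1$ by \eqref{eq:ray}. Theorem~\ref{thm:moment} is
proved.

\section{Nonnegative coefficients}

Let $w$ be log-supermodular probability weights on $L_N$, and write
$\E g:=\sum wg$. For functions $g_0,g_1,\dots$ on $L_N$, define the numbers
$\be(g_0,\dots,g_n)$ recursively by
\begin{equation}\label{eq:boolean}
\E(g_0\cdots g_n)=\sum_{j=0}^n\be(g_0,\dots,g_j)\,\E(g_{j+1}\cdots g_n),
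\end{equation}
where an empty product equals $1$. These are the Boolean cumulants
\cite{speicherWoroudi}. In particular, $\be(g_0)=\E g_0$, and $\be(g_0,g_1)$
is the covariance of $g_0$ and $g_1$.

\begin{lemma}\label{lem:boolean}
If $g_0,\dots,g_n$ are positive and nondecreasing, and $g_1,\dots,g_{n-1}$ are
log-supermodular, then $\be(g_0,\dots,g_n)\ge0$.
\end{lemma}

For $n=1$ this is the FKG inequality \cite{fkg}: if $v$ is log-supermodular
and $g,\tilde g$ are nondecreasing, then
$\sum v\sum vg\tilde g\ge\sum vg\sum v\tilde g$. We combine it with Kaluza's
induction \cite{kaluza}; compare \cite{richterSautel}.

\begin{proof}[Proof of Lemma~\ref{lem:boolean}]
The case $n=0$ is clear. Let $n\ge1$ and $\be_j:=\be(g_0,\dots,g_j)$, and
assume by induction that $\be_j\ge0$ for $j<n$. For $0\le j\le n$, put
\begin{equation*}
M_j:=\E(g_j\cdots g_{n-1})>0\quad\text{and}\quad
r_j:=\E(g_j\cdots g_n)/M_j.
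\end{equation*}
For $j<n$, the function $v:=wg_{j+1}\cdots g_{n-1}$ is log-supermodular. The
FKG inequality for $g_j$ and $g_n$ reads
$M_{j+1}\,r_jM_j\ge M_j\,r_{j+1}M_{j+1}$, so that $r_0\ge r_1\ge\dots\ge r_n$.
Identity \eqref{eq:boolean}, for $n$ and for $n-1$, gives
\begin{equation*}
r_0M_0=\be_n+\sum_{j=0}^{n-1}\be_jr_{j+1}M_{j+1}\quad\text{and}\quad
M_0=\sum_{j=0}^{n-1}\be_jM_{j+1}.
\end{equation*}
Hence $\be_n=\sum_{j=0}^{n-1}\be_j(r_0-r_{j+1})M_{j+1}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coeff}]
Write $1-1/k(z)=\sum_\al c_\al z^\al$ near $0$, where $\al$ runs over the
nonzero multi-indices. Suppose that all $c_\al\ge0$. By
Lemma~\ref{lem:discrete}, we may take the pair $(\la,f)$ to be discrete. As a
formal power series in $z$,
\begin{equation*}
k(z_1t_1,\dots,z_dt_d)
=\sum_{n\ge0}\ \sum_{\al_1,\dots,\al_n}\ \prod_{j=1}^nc_{\al_j}z^{\al_j}t^{\al_j}.
\end{equation*}
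It follows that
\begin{equation*}
P(z)=\sum_{n\ge0}\ \sum_{\al_1,\dots,\al_n}
\be(f,t^{\al_1},\dots,t^{\al_n})\prod_{j=1}^nc_{\al_j}z^{\al_j}.
\end{equation*}
Indeed, by \eqref{eq:boolean}, the product of the right-hand side and the
denominator in \eqref{eq:P} is the numerator in \eqref{eq:P}. Each monomial
$t^\al$ is positive, nondecreasing, and log-supermodular on $L_N$. So all the
coefficients are nonnegative by Lemma~\ref{lem:boolean}.

Conversely, take $\la=\ep\de_0+(1-\ep)\de_{\one}$ and $f=1_{\{\one\}}$. Then
\begin{equation}\label{eq:necessary}
\frac{P-P(0)}\ep=1-\frac1{\ep+(1-\ep)k}\longrightarrow1-\frac1k
\end{equation}
coefficientwise as $\ep\downarrow0$. So the condition $c_\al\ge0$ is
necessary.

Finally, suppose that $k(st)$ also has the moment property, so that
\eqref{eq:list} holds. For $i\ne j$, the coefficient of $z_iz_j$ in $1-1/k$ is
$-\int u\,\mu_i(du)\int u\,\mu_j(du)$. It is nonnegative only if $\mu_i=0$ or
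$\mu_j=0$. Hence at most one of the measures is nonzero.
\end{proof}

\section{Examples and consequences}

\paragraph{Powers of the kernel.}
Let $k(z)=\prod_i(1-z_i)^{-a_i}$ with all $a_i\ge0$, and put $a:=\sum_ia_i$.
For $a\le1$, Theorem~\ref{thm:moment} gives the moment property. For $a>1$,
the coefficient of $s^2$ in $1-(1-s)^a$ is negative, and so
\eqref{eq:necessary} yields a pair with $Q''(0)<0$. In particular, the kernel
in \cite[Lemma~1]{pinelis} can be raised to any power in $[0,1]$, whereas
even the convexity of $Q$ can fail for each larger power.

\paragraph{A sum of two independent variables.}
Let $k(z)=(1-(z_1+z_2)/2)^{-1}$, let $\la$ be uniform on
$\{0,1/2\}\times\{0,1\}$, and let $f(t)=2t_1$. With $\zeta:=4/s-3/2$, we find
\begin{equation*}
Q(s)=\frac12+\frac{4\zeta^2+3}{4\zeta(4\zeta^2-5)}.
\end{equation*}
By partial fractions, the coefficient of $s^{n+1}$ is, for $n\ge0$,
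\begin{equation*}
\frac1{20}\bigg[\Big(\frac{3+\sqrt5}8\Big)^n+\Big(\frac{3-\sqrt5}8\Big)^n
-\frac34\Big(\frac38\Big)^n\bigg].
\end{equation*}
These numbers are positive, in agreement with Theorem~\ref{thm:coeff}. The
unique signed measure on $[0,1]$ with these moments has a negative atom at
$3/8$, and so $Q\notin\HH$.

\paragraph{Associated measures.}
A measure is \emph{associated} if any two bounded nondecreasing functions are
nonnegatively correlated under it. One cannot weaken $\MTP$ to association in
Theorem~\ref{thm:moment} or~\ref{thm:coeff} for any $k\in\mathcal K$ with
$d\ge2$ and $\nabla k(0)\ne0$.

To see this, relabel the coordinates so that $W(s):=k(se_2)$ has
$c:=W'(0)\ne0$. Let $X$ and $Y$ be independent and uniform on $\{0,1\}$. For
$\rho,\ep\in(0,1)$, let $\la$ be the law of
$(\rho X,\max(\ep X,Y),0,\dots,0)$, and let $f(t)=t_1/\rho$. This law is
associated, being a nondecreasing image of a product measure \cite{epw}. As
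$\rho\downarrow0$, the function $Q$ tends coefficientwise to
\begin{equation*}
\frac{W(\ep s)+W(s)}{1+W(\ep s)+2W(s)}
=\frac12+\frac{\ep cs}{4(1+W(s))}+O(\ep^2).
\end{equation*}
The coefficient of $s^2$ here is $-\ep c^2/16+O(\ep^2)$, which is negative for
small $\ep$.

\paragraph{Two entropy kernels.}
Let $h(s)$ be the binary entropy, in bits, of $p=(1-\sqrt s)/2$, so that
\begin{equation*}
h(s)=1-\frac1{\ln4}\sum_{n\ge1}\frac{s^n}{n(2n-1)}.
\end{equation*}
Tops{\o}e's ratio is $\ln h(s)/\ln(1-s)$, and it runs from $1/\ln4$ to $1$. By
\cite[Section~2]{pinelis}, the function $1/h$ has the representation
\eqref{eq:exp} with a nondecreasing function $\xi=q$ taking values in $[0,1]$,
and
\begin{equation}\label{eq:B}
\frac{h(s)}{1-s}=\frac1{\ln2}\int_0^1\frac{dv}{(1+v)(1-sv^2)}.
\end{equation}

For $d=1$, the function $k=1/h$ satisfies the condition of
Theorem~\ref{thm:coeff}. The moment property would force $q$ to be
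nonincreasing as well, and Tops{\o}e's ratio would then be constant. So the
moment property fails, although $k\in\HH$.

By contrast, $h(s)/(1-s)$ corresponds to the nonincreasing function
$\xi=1-q$, and so it has the form \eqref{eq:ray}. As $s\to-\infty$, the
right-hand side of \eqref{eq:B} is of exact order $|s|^{-1/2}$. Dividing
\eqref{eq:ray} by $-\ln(1-s)$ and using dominated convergence, we see that the
measure there has mass $1/2$. By Theorem~\ref{thm:moment}, the kernel
$\prod_{i=1}^dh(st_i)/(1-st_i)$ has the moment property if and only if
$d\le2$.

\paragraph{Operator monotonicity in the FKG inequality.}
Let $w$ be a nonzero log-supermodular function on $\{0,1\}^d$, and let $f\ge0$
be nondecreasing there. For $a\in(0,\infty)^d$ and real $r>0$, let
\begin{equation*}
M(r):=\frac{\sum_xf(x)w(x)\,r^{a\cdot x}}{\sum_xw(x)\,r^{a\cdot x}}.
\end{equation*}
The FKG inequality shows that $M$ is nondecreasing.

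\begin{corollary}
The function $M$ is operator monotone on $(0,\infty)$ for all such $w$ and $f$
if and only if $a_1+\dots+a_d\le1$.
\end{corollary}

\begin{proof}
Let $\sum_ia_i\le1$. Take $k(z)=\prod_i(1-z_i)^{-a_i}$ and $\la$ proportional
to $w$, and extend $f$ to $[0,1]^d$ by rounding each coordinate down. Then
$Q\in\HH$ by Theorem~\ref{thm:moment}. We have $M(r)=Q(1-1/r)$ for $r\ge1$,
and hence for all $r>0$ by analyticity. The map $r\mapsto1-1/r$ preserves
$\CC_+$, so $M$ extends analytically to $\CC\setminus(-\infty,0]$ with
$\Im M\ge0$ on $\CC_+$. By L\"owner's theorem \cite[Chapter~12]{ssv}, $M$ is
operator monotone.

If $\sum_ia_i>1$, take $w=1$ and $f(x)=x_1\cdots x_d$. Then
$M(r)=\prod_ir^{a_i}/(1+r^{a_i})$ is positive and is $o(r)$ as $r\downarrow0$.
So $M$ is not concave, and therefore not operator monotone.
\end{proof}

\paragraph{Use of AI tools.}
An AI system produced the arguments and the text of this note. No proof relies
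on machine computation.

\begin{thebibliography}{99}

\bibitem{ad}
R.~Ahlswede and D.~E. Daykin.
An inequality for the weights of two families of sets, their unions and
intersections.
\emph{Z. Wahrsch. Verw. Gebiete}, 43:183--185, 1978.

\bibitem{athey}
S.~Athey.
Monotone comparative statics under uncertainty.
\emph{Quart. J. Econom.}, 117:187--223, 2002.

\bibitem{epw}
J.~D. Esary, F.~Proschan, and D.~W. Walkup.
Association of random variables, with applications.
\emph{Ann. Math. Statist.}, 38:1466--1474, 1967.

\bibitem{fkg}
C.~M. Fortuin, P.~W. Kasteleyn, and J.~Ginibre.
Correlation inequalities on some partially ordered sets.
\emph{Comm. Math. Phys.}, 22:89--103, 1971.

\bibitem{holley}
R.~Holley.
Remarks on the FKG inequalities.
\emph{Comm. Math. Phys.}, 36:227--231, 1974.

\bibitem{jurkat}
W.~B. Jurkat.
Questions of signs in power series.
\emph{Proc. Amer. Math. Soc.}, 5:964--970, 1954.

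\bibitem{kaluza}
T.~Kaluza.
\"Uber die Koeffizienten reziproker Potenzreihen.
\emph{Math. Z.}, 28:161--170, 1928.

\bibitem{karlinRinott}
S.~Karlin and Y.~Rinott.
Classes of orderings of measures and related correlation inequalities.
I.~Multivariate totally positive distributions.
\emph{J. Multivariate Anal.}, 10:467--498, 1980.

\bibitem{liuPego}
J.-G. Liu and R.~L. Pego.
On generating functions of Hausdorff moment sequences.
\emph{Trans. Amer. Math. Soc.}, 368:8499--8518, 2016.

\bibitem{maoTian}
Z.-X. Mao and J.-F. Tian.
Complete monotonicity of Laplace transform ratios: Density criteria for
self-decomposability and additive decomposition.
Preprint, 2026. arXiv:2611.24348.

\bibitem{pinelis}
I.~Pinelis.
Absolute monotonicity of Tops{\o}e's entropy ratio.
Preprint, 2026. arXiv:2611.40367.

\bibitem{quahStrulovici}
J.~K.-H. Quah and B.~Strulovici.
Aggregating the single crossing property.
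\emph{Econometrica}, 80:2333--2348, 2012.

\bibitem{richterSautel}
S.~Richter and J.~Sautel.
Multivariable versions of a lemma of Kaluza's.
Preprint, 2023.

\bibitem{rss}
S.~Ruscheweyh, L.~Salinas, and T.~Sugawa.
Completely monotone sequences and universally prestarlike functions.
\emph{Israel J. Math.}, 171:285--304, 2009.

\bibitem{ssv}
R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek.
\emph{Bernstein Functions: Theory and Applications}.
De Gruyter, Berlin, second edition, 2012.

\bibitem{speicherWoroudi}
R.~Speicher and R.~Woroudi.
Boolean convolution.
In \emph{Free Probability Theory}, Fields Inst. Commun.~12, pages 267--279.
Amer. Math. Soc., 1997.

\bibitem{topsoe}
F.~Tops{\o}e.
Bounds for entropy and divergence for distributions over a two-element set.
\emph{J. Inequal. Pure Appl. Math.}, 2(2):Article~25, 2001.

\bibitem{deGraaf}
J.~van de Graaf.
Why $(4x(1-x))^{3/4}$ approximates the binary entropy so well.
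Preprint, 2026. arXiv:2611.33213.

\end{thebibliography}

\end{document}
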